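# Lower Bounds for Mixed-Integer Formulations of Ex-Ante Coordinated Team Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed-integer linear programs that compute a coordinated strategy for a two-member team facing one opponent. Farina, Celli, Gatti, and Sandholm proposed such a program, which mixes $q$ semi-randomized correlation plans and uses new integer variables for each plan. We ask whether a better formulation could share those variables. We consider formulations whose constraints on the team's strategy do not depend on the payoffs. Our instance is a game tree in which each member has $n$ binary decisions, and we allow up to $2^{n^{1/4}}$ inequalities.

First, matching the utility of $q\le n$ plans requires $\Omega(qn)$ integer variables, even with unbounded ranges and additive error $1/(10n)$. In this range the known program is optimal up to a constant factor. Second, reaching the optimal utility requires $\Omega(n^2\log n)$ binary variables, or $\Omega(n^2\log n/\log\log n)$ general integer variables. A best response on the same tree needs only $n$ binary variables. Finally, any asymptotic improvement on the $n^2\log n$ bound would imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

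## 1 Introduction

In an adversarial team game, the members of a team agree on a joint random plan and then play without communicating. The best such plan is called a *team-maxmin equilibrium with coordination device* (TMECor). Computing one is NP-hard (Celli and Gatti 2018), and many practical methods rely on integer programming.

Farina et al. (2020) built two methods on *semi-randomized correlation plans*, in which only one member randomizes. Such a plan needs integer variables only for the decisions of the other member. Their first method solves a single mixed-integer program (MIP) over mixtures of at most $q$ plans. Raising the cap $q$ gives an anytime algorithm, at the price of $q$ times as many integer variables. Their second method is column generation, which repeatedly solves a *pricing* MIP over one plan. It was the faster of the two in their experiments.

The factor $q$ might look like an artifact of the modeling. Mixing is a convex operation, and a formulation is free to admit additional valid mixtures. Could a better formulation solve the whole max-min problem with about as many integer variables as one pricing problem? We show that the answer is no, provided that the formulation is compact and describes the team's strategies independently of the payoffs.

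We use a game tree with $n$ binary decisions per member and $8n^2$ leaves. Pricing on this tree takes $n$ binary variables. The table gives the number of integer variables needed for the max-min problem, among formulations with at most $2^{n^{1/4}}$ inequalities.

| Utility to be matched | Lower bound, binary | Lower bound, general integer | Farina et al. (2020) |
|---|---|---|---|
| $q\le n$ plans | $\Omega(qn)$ | $\Omega(qn)$ | $qn$ |
| $n<q\le n\log n$ plans | $\Omega(qn)$ | $\Omega(qn/\log\log n)$ | $qn$ |
| TMECor | $\Omega(n^2\log n)$ | $\Omega(n^2\log n/\log\log n)$ | $O(n^3)$ |

To our knowledge, the best published lower bound that applies here is $\Omega(n/\log n)$, which follows from Cevallos, Weltge, and Zenklusen (2018). It concerns linear objectives, for which $n$ variables always suffice.

Our proof has three steps. First, fixing the integer variables leaves a set of strategies with small Gaussian width. Second, mixtures of $q$ plans are too spread out to be covered by few such sets. Third, variables with unbounded ranges can be handled by moving many feasible points to a common integer assignment.

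We also show that, if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then a polynomial-size formulation with $O(n^2\log n)$ binary variables exists. So the binary lower bounds cannot be improved by more than a constant factor without separating these classes.

## 2 Preliminaries: Team Games and Correlation Plans

Members T1 and T2 play a zero-sum extensive-form game against an opponent O. Each player has perfect recall. A *sequence* is an information set–action pair or the empty sequence $\varnothing$. A sequence of T1 and a sequence of T2 form a *relevant* pair if one is empty or some root-to-leaf path meets both information sets.

**Correlation plans.** A distribution over the team's pure strategy profiles induces a *correlation plan* $\xi$. For each relevant pair, $\xi[\sigma_1,\sigma_2]$ is the probability that the sampled profile prescribes all the members' actions leading to $\sigma_1$ and $\sigma_2$. These vectors form a polytope $\Xi$, whose vertices are the 0/1 plans of pure profiles. We write $\operatorname{val}(\xi)$ for the team's expected utility against a best-responding opponent. A TMECor maximizes this concave function over $\Xi$.

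**Semi-randomized plans.** Every plan is nonnegative, has $\xi[\varnothing,\varnothing]=1$, and satisfies the *conservation equations* of von Stengel and Forges (2008). These are
$$\sum_a\xi[(I,a),\sigma_2]=\xi[\sigma(I),\sigma_2]$$
for relevant pairs, where $\sigma(I)$ is the parent sequence of $I$, together with the symmetric equations for T2. A solution of these constraints is *semi-randomized* if one member's marginal entries are all 0 or 1. Every such solution belongs to $\Xi$ (Farina et al. 2020, Proposition 3).

**Notation.** For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. A family is *$\delta$-separated* if its members have pairwise distance at least $\delta$. The *elliptope* $\mathcal E$ is the set of positive semidefinite $n\times n$ matrices with unit diagonal. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

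## 3 Mixed-Integer Formulations of TMECor and Prior Work

A *mixed-integer set* with $m$ inequalities and $k$ integer variables has the form
$$F=\{u\in Q: z(u)\in\mathbb Z^k\}.$$
Here $z$ is affine, and $Q$ is a polyhedron given by $m$ inequalities and any number of equations. The dimension and the coefficients are unrestricted. The variables are *binary* if $z(F)\subseteq\{0,1\}^k$. A *slice* is a polyhedron $Q\cap\{z=z^*\}$ with $z^*\in\mathbb Z^k$.

**Definition 1.** A *formulation* for a game tree is a mixed-integer set $F$ together with an affine map $\xi$ such that $\xi(F)\subseteq\Xi$. It is *$(q,\varepsilon)$-complete* if the following holds for every assignment of team payoffs in $[-1,1]$ to the leaves: some $u\in F$ has $\operatorname{val}(\xi(u))\ge v_q-\varepsilon$, where $v_q$ is the best value of a mixture of at most $q$ pure profiles.

The payoffs enter when $\operatorname{val}$ is maximized over $F$, usually by dualizing the opponent's problem. They do not enter $F$ itself.

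Pure profiles are semi-randomized, so the fixed-support program of Farina et al. (2020) with cap $q$ is $(q,0)$-complete. A formulation that always attains the TMECor value is $(q,0)$-complete for every $q$.

**Prior algorithms.** Zhang et al. (2022) extended column generation over semi-randomized plans to a two-sided method. Zhang and Sandholm (2022) and Carminati et al. (2026) give representations without integer variables, whose size is exponential in parameters of the information structure.

**Prior lower bounds.** Hildebrand, Weismantel, and Zenklusen (2017) bounded the number of integer variables in compact formulations of matching. Cevallos, Weltge, and Zenklusen (2018) proved an $\Omega(n/\log n)$ bound for several polytopes. These include the cut polytope, which is the image of a face of $\Xi$ in our game. Schade, Sinha, and Weltge (2023) treated stable set and knapsack.

In those works only the convex hull of the feasible set must be correct. That suffices for pricing, but a max-min objective requires the mixtures themselves to be feasible. The midpoint lemma of Lubin, Vielma, and Zadik (2017) does address the feasible set itself. It needs midpoints that are forbidden, however, and every midpoint of two correlation plans is allowed here.

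## 4 A Lower Bound for Every Support Size

### The Game and the Main Result

In the game tree $\Gamma_n$, the opponent privately chooses $(i,j,s)\in[n]^2\times\{\pm1\}$. Member T1 observes only $i$ and chooses $a\in\{\pm1\}$. Member T2 observes only $j$ and chooses $b\in\{\pm1\}$. The game then ends.

On this tree, the program of Farina et al. can be written linearly as follows. Let $\xi=\sum_{l=1}^q\eta^l$ and $\xi[\varnothing,\varnothing]=1$. Require each $\eta^l\ge0$ to satisfy the conservation equations and
$$\eta^l[\varnothing,(j,+1)]\le z^l_j,\qquad \eta^l[\varnothing,(j,-1)]\le 1-z^l_j,\qquad z_j^l\in\{0,1\}.$$
Each nonzero $\eta^l$ is then a multiple of a semi-randomized plan. This uses $qn$ binary variables and $O(qn^2)$ inequalities. Alternating the deterministic member, as Farina et al. do, leaves both counts unchanged. By Carathéodory's theorem, a cap of $O(n^2)$ gives all of $\Xi$.

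**Theorem 1.** *Let $n$ be sufficiently large and let $q\ge1$. Suppose that a $(q,\frac1{10n})$-complete formulation for $\Gamma_n$ has at most $2^{n^{1/4}}$ inequalities and $k$ integer variables. Then:*

*(a) $k\ge c\,n\min\{q,n\}$;*

*(b) if the variables are binary, $k\ge c\,n\min\{q,n\ln n\}$;*

*(c) in all cases, $k\ge c\,n\min\{q,n\ln n\}/\ln\ln n$.*

We describe the ingredients below. The proofs are in the appendix.

### From Correlation Plans to Positive Semidefinite Matrices

Let $\mathcal M_q$ be the set of matrices $\frac1r\sum_{l=1}^r y_ly_l^\top$ with $r\le q$ and $y_l\in\{\pm1\}^n$. Suitable payoffs force the team to approximate any chosen member of $\mathcal M_q$.

**Proposition 1.** *A $(q,\frac1{10n})$-complete formulation for $\Gamma_n$ yields, after adding $n$ inequalities, a mixed-integer set $F$ and an affine map $X$ with the following properties.*

1. *Every $X(u)$ is symmetric with unit diagonal, and $X(F)\subseteq\mathcal E$.*
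2. *For each $T\in\mathcal M_q$, some $u_T\in F$ satisfies $\|X(u_T)-(10T+I)/11\|\le1/5$.*

The rest of the argument uses only these two properties. Hence the bounds also hold for any mixed-integer set of the stated size whose affine image contains the whole cut polytope $\operatorname{co}\{yy^\top\}$ and lies in $\mathcal E$.

## 5 The Structure of Mixed-Integer Sets Inside the Elliptope

### One Slice Contains Few Separated Points

**Proposition 2.** *Suppose that an affine map sends a polyhedron with $m$ inequalities into $\mathcal E$. If the image contains $N$ points that are $\delta$-separated, then*
$$\ln N\le C\,\frac{n^2\ln^3(2m+2)}{\delta^2}.$$

The proof bounds the Gaussian width of the image. It combines the factorization of Yannakakis (1991) with low-degree moment estimates for each nonnegative factor. This is the method that Fawzi (2021) used for polyhedral approximations of the semidefinite cone.

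### Mixtures Contain Many Separated Points

**Proposition 3.** *Let $n$ be sufficiently large.*

1. *If $q\le n/16$, there is a family $\mathcal T\subseteq\mathcal M_q$ of size at least $e^{qn/32}$ with the following property. Any two members can be labeled $T,T'$ so that $\langle\Pi,T-T'\rangle\ge3n/4$ for some orthogonal projector $\Pi$ of rank at most $q$.*
2. *If $n\le q\le(n\ln n)/100$, there is an $n^{7/5}/(5q)$-separated family $\mathcal T\subseteq\mathcal M_q$ of size at least $e^{qn/16}$.*

A binary formulation has at most $2^k$ nonempty slices, so these propositions settle the binary case by counting.

### General Integer Variables

With unbounded ranges, every $u_T$ could lie in a different slice. Cevallos, Weltge, and Zenklusen (2018) address this difficulty through the flatness theorem, losing a factor $k^{O(k)}$. The next proposition loses only $2^{O(k)}$, which is why part (a) is tight.

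**Proposition 4.** *Let $(u_T)_{T\in\mathcal T}$ be a finite nonempty family in a mixed-integer set $F$ with $k$ integer variables. There are a set $\mathcal B\subseteq\mathcal T$ with $|\mathcal B|\ge60^{-k}|\mathcal T|$ and points $w_T\in F$ such that all the points $(2u_T+w_T)/3$, $T\in\mathcal B$, lie in one slice.*

We have no control over the points $w_T$. The projectors in Proposition 3 ensure that they cannot cancel the separation when $q\le n/16$. For larger $q$ the separation is finer, and we also use the subspace flatness theorem of Reis and Rothvoss (2023). This causes the $\ln\ln n$ loss in part (c).

## 6 A Barrier to Stronger Lower Bounds

The bounds in Theorem 1 stop growing at $q=n\ln n$. The next result explains why.

**Theorem 2.** *Suppose that $\mathsf{NP}\subseteq\mathsf{P/poly}$. Then every game tree with $D$ relevant sequence pairs has a polynomial-size formulation with $\xi(F)=\Xi$ and $D\lceil\log_2(D+2)\rceil$ binary variables.*

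The binary variables encode the sum of the pure plans in a canonical decomposition, and a circuit recovers the plans from that sum. In $\Gamma_n$ we have $D=(2n+1)^2$. A lower bound of $\omega(n^2\log n)$ for polynomial-size formulations, at any cap, would therefore imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

## 7 Conclusions

We showed that compact, payoff-independent formulations for $\Gamma_n$ must pay $\Omega(n)$ integer variables per plan. This holds for up to $n$ plans with general integers and up to $n\log n$ plans with binaries. Solving the max-min problem in one such program takes more than quadratically many integer variables compared with one pricing problem.

These are bounds on formulations, and they do not bound running time or programs tailored to particular payoffs. We leave open whether the $\log\log n$ loss is necessary, and whether $o(n^3)$ integer variables suffice for a polynomial-size exact formulation without any complexity assumption.

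## References

- Carminati, L.; Zhang, B. H.; Cacciamani, F.; Li, J.; Farina, G.; Gatti, N.; and Sandholm, T. 2026. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841.
- Celli, A.; and Gatti, N. 2018. Computational results for extensive-form adversarial team games. *AAAI*.
- Cevallos, A.; Weltge, S.; and Zenklusen, R. 2018. Lifting linear extension complexity bounds to the mixed-integer setting. *SODA*.
- Dadush, D. 2012. *Integer Programming, Lattice Algorithms, and Deterministic Volume Estimation*. PhD thesis, Georgia Tech.
- Farina, G.; Celli, A.; Gatti, N.; and Sandholm, T. 2020. Faster algorithms for optimal ex-ante coordinated collusive strategies in extensive-form zero-sum games. arXiv:2009.10061.
- Fawzi, H. 2021. On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research*.
- Hildebrand, R.; Weismantel, R.; and Zenklusen, R. 2017. Extension complexity lower bounds for mixed-integer extended formulations. *SODA*.
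- Lubin, M.; Vielma, J. P.; and Zadik, I. 2017. Mixed-integer convex representability. arXiv:1706.05135.
- Milman, V.; and Pajor, A. 2000. Entropy and asymptotic geometry of non-symmetric convex bodies. *Advances in Mathematics*.
- Reis, V.; and Rothvoss, T. 2023. The subspace flatness conjecture and faster integer programming. *FOCS*.
- Schade, J.; Sinha, M.; and Weltge, S. 2023. Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- von Stengel, B.; and Forges, F. 2008. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*.
- Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*.
- Zhang, B. H.; Farina, G.; Celli, A.; and Sandholm, T. 2022. Optimal correlated equilibria in general-sum extensive-form games: Fixed-parameter algorithms, hardness, and two-sided column-generation. arXiv:2203.07181.
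- Zhang, B. H.; and Sandholm, T. 2022. Team correlated equilibria in zero-sum extensive-form games via tree decompositions. *AAAI*.

## A Theoretical Details

### A.1 From Correlation Plans to Matrices

*Proof of Proposition 1.* A pure team profile is a pair $a,b\in\{\pm1\}^n$. The matrix $R=\mathbb E[ab^\top]$ is a linear function of the correlation plan. Add the $n$ inequalities $R_{ii}\ge1-1/(5n)$, and define
$$X_{ii}=1,\qquad X_{ij}=\frac{10}{11}\cdot\frac{R_{ij}+R_{ji}}2\quad(i\ne j).$$

For every $x\in\mathbb R^n$ and every pure profile,
$$\langle x,a\rangle\langle x,b\rangle\ \ge\ -\Big\langle x,\frac{a-b}2\Big\rangle^2\ \ge\ -\|x\|^2\sum_i\frac{1-a_ib_i}2.$$
Taking expectations gives $x^\top Rx\ge-\|x\|^2/10$ on $F$. Since also $R_{ii}\le1$ on $F$,
$$\tfrac{11}{10}X=\tfrac12(R+R^\top)+\tfrac1{10}I+\operatorname{Diag}(1-R_{ii})\succeq0.$$

Now fix $T\in\mathcal M_q$, and give the team the payoff $s(ab-T_{ij})/2$ at leaf $(i,j,s,a,b)$. Then
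$$\operatorname{val}(\xi)=-\tfrac12\max_{i,j}|R_{ij}-T_{ij}|.$$
The mixture of the profiles $(y_l,y_l)$ that defines $T$ has value zero. Completeness therefore gives a feasible point $u_T$ with $|R_{ij}-T_{ij}|\le1/(5n)$ for all $i,j$. This point satisfies the added inequalities. Every entry of $X(u_T)-(10T+I)/11$ has absolute value at most $1/(5n)$, which proves the second property. ∎

### A.2 Separated Points in One Slice

We use Sudakov's inequality (Vershynin 2018, Section 7.4). If $G$ is a standard Gaussian vector and $X_1,\dots,X_N$ are $\delta$-separated, then $\mathbb E\max_j\langle G,X_j\rangle\ge c\,\delta\sqrt{\ln N}$.

*Proof of Proposition 2.* Let the separated points be $X_j=X(u_j)$, and let $G$ be an $n\times n$ matrix of independent standard Gaussians. It suffices to prove
$$w:=\mathbb E\max_j\langle G,X_j\rangle\le6n\ln^{3/2}(2m+2).\tag{1}$$
Let $X_G=X(u_G)$ be a maximizer, with ties broken by index. Let $x$ be an independent standard Gaussian vector in $\mathbb R^n$.

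**Factorization.** Let $s_1,\dots,s_m$ be the slacks of the inequalities, and put $s_0=1$. For fixed $x$, the affine function $u\mapsto x^\top X(u)x$ is nonnegative on the polyhedron. By Farkas' lemma there are $\lambda_i(x)\ge0$ such that
$$x^\top X_jx=\sum_{i=0}^m\lambda_i(x)s_i(u_j)\qquad\text{for all }j.$$
Choosing the solution of least norm makes $\lambda$ measurable. Discard the terms that vanish almost surely at $u_G$ and normalize the rest. This gives
$$\frac{x^\top X_Gx}{n}=\sum_i p_i\,\alpha_i(x)\beta_i(G),\tag{2}$$
with at most $m+1$ terms, where $p_i>0$, $\alpha_i,\beta_i\ge0$, and $\mathbb E\alpha_i=\mathbb E\beta_i=1$. Since $\operatorname{tr}X_G=n$, we have $\sum_ip_i=1$.

For symmetric $X$, $\mathbb E_x[(x^\top Xx)(xx^\top-I)]=2X$. Multiply (2) by $\langle xx^\top-I,G\rangle$ and take expectations:
$$\frac{2w}n=\sum_ip_i\langle A_i,B_i\rangle,\qquad A_i=\mathbb E[\alpha_i(x)(xx^\top-I)],\quad B_i=\mathbb E[\beta_i(G)G].\tag{3}$$

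**Bounding $B_i$.** Averaging (2) over $x$ gives $\beta_i\le1/p_i$. For $\|B\|=1$ and $t>0$, Jensen's inequality gives
$$t\langle B,B_i\rangle\le\ln\mathbb E\big[\beta_ie^{t\langle B,G\rangle}\big]\le\ln(1/p_i)+t^2/2.$$
Optimizing over $B$ and $t$ yields $\|B_i\|\le\sqrt{2\ln(1/p_i)}$.

**Bounding $A_i$.** Averaging (2) over $G$ gives $\alpha_i\le\varphi/p_i$, where $\varphi(x)=x^\top(\mathbb EX_G)x/n$. Here $\mathbb E\varphi^2=1+2\|\mathbb EX_G\|^2/n^2\le3$.

Let $A$ be symmetric with $\|A\|=1$ and eigenvalues $\mu_l$, and put $Y=\langle A,xx^\top-I\rangle$. Since $-s-\ln(1-s)\le s^2$ for $|s|\le1/2$,
$$\mathbb Ee^{Y/4}=\prod_le^{-\mu_l/4}(1-\mu_l/2)^{-1/2}\le e^{1/8}.$$
The Jensen and Cauchy–Schwarz inequalities now give
$$\tfrac18\langle A,A_i\rangle\le\ln\mathbb E\big[\alpha_ie^{Y/8}\big]\le\ln\frac{\sqrt3\,e^{1/16}}{p_i}\le\ln\frac2{p_i}.$$
Thus $\|A_i\|\le8\ln(2/p_i)$.

**Conclusion.** The function $\ln^{3/2}t$ is concave for $t\ge2$. So (3) implies
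$$\frac{2w}n\le8\sqrt2\sum_ip_i\ln^{3/2}\frac2{p_i}\le8\sqrt2\,\ln^{3/2}(2m+2),$$
which proves (1). ∎

### A.3 Separated Families of Mixtures

*Proof of Proposition 3, part 1.* Let $\Pi$ be an orthogonal projector of rank at most $q$. For a uniform sign vector $y$ and a standard Gaussian vector $g$,
$$\mathbb E_ye^{\|\Pi y\|^2/4}=\mathbb E_g\mathbb E_ye^{\langle\Pi g,y\rangle/\sqrt2}\le\mathbb E_ge^{\|\Pi g\|^2/4}\le2^{q/2}\le e^{n/32}.$$
Let $T'=\frac1q\sum_ly_ly_l^\top$ with independent uniform $y_l$. Markov's inequality gives
$$\Pr[\langle\Pi,T'\rangle>n/4]\le e^{-qn/16}e^{qn/32}=e^{-qn/32}.$$

Build $\mathcal T$ greedily. For each chosen $T$, let $\Pi_T$ project onto its range, so that $\langle\Pi_T,T\rangle=n$. While fewer than $e^{qn/32}$ matrices have been chosen, a union bound gives a new $T'$ with $\langle\Pi_T,T'\rangle\le n/4$ for all of them. ∎

*Proof of part 2.* Put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$, and $t=n^{2/5}$. Call $\Delta\in\{0,\pm1\}^q$ *heavy* if it has at least $q/8$ nonzero entries.

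Draw $Y\in\{\pm1\}^{n_1\times q}$ uniformly. For a heavy $\Delta$, the coordinates of $Y\Delta$ are independent. By the bound on the largest binomial probability, each has absolute value below $t$ with probability at most $Ct/\sqrt q\le Cn^{-1/10}$. The probability that at least half of them do is at most
$$2^{n_1}(Cn^{-1/10})^{n_1/2}\le n^{-n/50}.$$
Since $3^q<n^{n/50}$, we can fix $Y$ so that $\|Y\Delta\|^2\ge t^2n_1/2$ for every heavy $\Delta$.

Hoeffding's inequality and greedy selection give at least $e^{n_2q/8}\ge e^{nq/16}$ matrices $W\in\{\pm1\}^{n_2\times q}$, any two of which differ in at least a quarter of their entries. For each of them, set
$$T_W=\frac1q\begin{pmatrix}Y\\W\end{pmatrix}\begin{pmatrix}Y\\W\end{pmatrix}^{\!\top}\in\mathcal M_q.$$
For distinct $W,W'$, at least $n_2/8$ rows of $(W-W')/2$ are heavy. Considering only the upper right block,
$$\|T_W-T_{W'}\|^2\ge\frac{n_2}8\cdot\frac4{q^2}\cdot\frac{t^2n_1}2\ge\Big(\frac{nt}{5q}\Big)^2.\qquad∎$$

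### A.4 Moving Many Points into One Slice

We need two lemmas. The first iterates the parity argument behind the midpoint lemma of Lubin, Vielma, and Zadik (2017).

**Lemma 1.** *For every finite nonempty family $(z_T)_{T\in\mathcal T}$ in $\mathbb Z^k$, there is a distribution $\nu$ on $\mathcal T$ with $\mathbb E_\nu z_T\in\mathbb Z^k$ and $\nu(T)\le2^k/|\mathcal T|$ for all $T$.*

*Proof.* Let $g$ range over the finitely many integer points in $\operatorname{co}\{z_T\}$. Consider arrays $p(T,g)\ge0$ satisfying
$$\sum_gp(T,g)=\frac1{|\mathcal T|}\quad\text{for all }T,\qquad\sum_Tp(T,g)(z_T-g)=0\quad\text{for all }g.$$
They form a compact set, which is nonempty because each $T$ can be assigned to $g=z_T$. Choose an array that minimizes $\sum_{T,g}p(T,g)\|g\|^2$.

Suppose that two distinct columns $g,g'$ have positive mass and are congruent modulo 2. Remove the same small mass proportionally from each, and place it in column $(g+g')/2$. The constraints still hold and the objective strictly decreases, a contradiction.

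So at most $2^k$ columns have positive mass, and one has mass at least $2^{-k}$. Normalizing that column gives $\nu$. ∎

The second lemma adapts the entropy argument of Milman and Pajor (2000) for the symmetric part of a convex body.

**Lemma 2.** *Let $\nu$ be a finitely supported distribution on $\mathbb R^d$ with mean $\bar v$, and let $K$ be the convex hull of its support. There is a set $B$ with $\nu(B)\ge10^{-d}$ such that $\bar v\pm2(v-v')\in K$ for all $v,v'\in B$.*

*Proof.* Translate so that $\bar v=0$, and restrict to the span of $K$. This can only decrease $d$. The case $d=0$ is trivial. Otherwise, $0$ is interior to $K$.

The function $\theta\mapsto\int_Ke^{\langle\theta,x\rangle}dx$ tends to infinity with $\|\theta\|$, so it attains its minimum $L$ at some $\theta$. The density $f(x)=e^{\langle\theta,x\rangle}/L$ on $K$ then has mean zero. Relative entropy is nonnegative, so every bounded density $g$ on $K$ with mean zero satisfies
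$$\int g\ln g\ge\int g\ln f=-\ln L.\tag{4}$$

Let $V(x)=\operatorname{vol}\{w:x\pm w\in K\}$. By the Brunn–Minkowski inequality, $\ln V$ is concave on the interior of $K$. The midpoint of two independent samples from $f$ has mean zero and density $2^de^{2\langle\theta,x\rangle}V(x)/L^2$. Apply (4) to this density, and then Jensen's inequality:
$$-\ln L\le d\ln2-2\ln L+\ln V(0).$$
Hence $M=K\cap(-K)$ has volume $V(0)\ge2^{-d}L$.

Now draw $v\sim\nu$ and an independent $U$ uniform on $M$. The vector $(4v+U)/5$ lies in $K$ and has mean zero. Its density is
$$g(x)=5^d\,\nu\{v:5x-4v\in M\}/V(0).$$
By (4), $g(x)\ge1/L$ for some $x$. The set $B=\{v:5x-4v\in M\}$ therefore has mass at least $10^{-d}$. For $v,v'\in B$ we have $4(v-v')\in M-M=2M$, as required. ∎

*Proof of Proposition 4.* Write $z_T=z(u_T)$. Keep a fraction at least $3^{-k}$ of the indices, on which $z_T$ has a common residue $r$ modulo 3. Apply Lemma 1 to the vectors $(z_T-r)/3$. The resulting distribution has $\nu(T)\le6^k/|\mathcal T|$, and its mean $\bar z=\mathbb E_\nu z_T$ is an integer vector congruent to $r$.

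Apply Lemma 2 to the law of $z_T$ under $\nu$. It gives a set $\mathcal B$ of indices with mass at least $10^{-k}$, so $|\mathcal B|\ge60^{-k}|\mathcal T|$.

Fix $T_1\in\mathcal B$. For each $T\in\mathcal B$, the integer vector $\bar z+2(z_{T_1}-z_T)$ lies in the convex set $z(Q)$. It therefore equals $z(w_T)$ for some $w_T\in F$. Finally,
$$z\Big(\frac{2u_T+w_T}3\Big)=\frac{\bar z+2z_{T_1}}3,$$
which is an integer vector independent of $T$. ∎

### A.5 A Decomposition from Subspace Flatness

For a full-rank lattice $\Lambda$ and a convex body $K$ in $\mathbb R^j$, the *covering radius* $\mu$ is the least $r$ with $\Lambda+rK=\mathbb R^j$. Reis and Rothvoss (2023) prove that there is an orthogonal projection $P$ of some rank $e\ge1$ such that $P\Lambda$ is a lattice and
$$\mu\le C\ln^3(2j)\left(\frac{\det P\Lambda}{\operatorname{vol}_e(PK)}\right)^{1/e}.\tag{5}$$

The next lemma is the recursive decomposition of Cevallos, Weltge, and Zenklusen (2018), with (5) in place of the flatness theorem. The lattice point count follows Dadush (2012).

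**Lemma 3.** *Let $k\ge1$. The integer points of a polytope $K\subseteq\mathbb R^k$ can be covered by $(C\ln^3(2k))^k$ affine subspaces $\mathcal A$, each with the following property. For every $z\in K\cap\mathcal A$, some $z'\in K\cap\mathcal A$ satisfies $(3z+z')/4\in\mathbb Z^k$.*

*Proof.* Let $\ell=C\ln^3(2k)\ge1$ bound the factor in (5). We show by induction on $j$ that $(5\ell)^j$ such subspaces cover the integer points of $K$ in any affine subspace of dimension at most $j$.

We may assume that there are such points and that their affine hull $\mathcal A$ has dimension $j$. The case $j=0$ is immediate. Otherwise, move the origin to one of the points. Put $K'=K\cap\mathcal A$ and $\Lambda=\mathbb Z^k\cap\mathcal A$, and let $\mu$ be their covering radius.

If $\mu\le1/4$, then $-3z/4\in\Lambda+K'/4$ for every $z\in K'$. So $\mathcal A$ itself has the required property.

If $\mu>1/4$, take $P$ from (5). The translates of $\mu PK'$ by $P\Lambda$ cover the range of $P$, so $\mu PK'$ contains a measurable fundamental domain of $P\Lambda$. The translates of that domain by the points of $P\Lambda\cap PK'$ are disjoint and lie in $(1+\mu)PK'$. Therefore
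$$|P\Lambda\cap PK'|\le(1+\mu)^e\,\frac{\operatorname{vol}_e(PK')}{\det P\Lambda}\le\Big(\frac{(1+\mu)\ell}{\mu}\Big)^e\le(5\ell)^e.$$
Apply the induction hypothesis to the fibers over these points, each of which has dimension $j-e$. ∎

### A.6 Proof of Theorem 1

Take $F$, its polyhedron $Q$, the map $X$, and the points $u_T$ from Proposition 1. Every polyhedron to which we apply Proposition 2 will have $2^{O(n^{1/4})}$ inequalities. Its bound then reads
$$\ln N\le Cn^{11/4}/\delta^2.\tag{6}$$
Completeness is preserved when $q$ is decreased.

**Part (a).** Replace $q$ by $\min\{q,\lfloor n/16\rfloor\}$. Take $\mathcal T$ from part 1 of Proposition 3, and apply Proposition 4. The matrices
$$Y_T=\frac{2X(u_T)+X(w_T)}3,\qquad T\in\mathcal B,$$
lie in the image of one slice, and that image lies in $\mathcal E$.

Take two members $T,T'$ of $\mathcal B$, with the labeling and projector $\Pi$ from Proposition 3. Every $X\in\mathcal E$ satisfies $0\le\langle\Pi,X\rangle\le n$, and $\|\Pi\|\le\sqrt q$. For large $n$,
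$$\langle\Pi,Y_T-Y_{T'}\rangle\ge\frac23\Big(\frac{10}{11}\cdot\frac{3n}4-\frac25\sqrt q\Big)-\frac n3\ge\frac n{10}.$$
So the matrices $Y_T$ are $n/(10\sqrt q)$-separated. By (6),
$$\frac{qn}{32}-k\ln60\le\ln|\mathcal B|\le Cqn^{3/4}.$$
This proves (a).

For $q\le n$, parts (b) and (c) follow from (a). Otherwise, replace $q$ by $\min\{q,\lfloor(n\ln n)/100\rfloor\}$, which is at least $n$ for large $n$. Take $\mathcal T$ from part 2 of Proposition 3. Its separation tends to infinity, so the matrices $X(u_T)$ are $\delta$-separated for $\delta=n^{7/5}/(6q)$. At separation $\delta$ or $\delta/2$, inequality (6) gives
$$\ln N\le Cq^2n^{-1/20}\le qn/32\tag{7}$$
for large $n$.

**Part (b).** Some slice contains at least $2^{-k}e^{qn/16}$ of the points $u_T$. By (7), $k\ln2\ge qn/32$.

**Part (c).** We may assume $k\le n^3$. By (a), $k\ge cn^2$. Write $v(u)=(z(u),X(u))\in\mathbb R^{k+n^2}$.

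We first pass to a symmetric polyhedron. Apply Lemma 1 to the vectors $z(u_T)$. Under the resulting distribution, $v(u_T)$ has mean $\bar v=(\bar z,\bar X)$ with $\bar z\in\mathbb Z^k$ and $\bar X\in\mathcal E$. Lemma 2, applied to the law of $v(u_T)$, gives a set of indices $\mathcal B$ with
$$|\mathcal B|\ge2^{-k}\,10^{-k-n^2}|\mathcal T|.$$
Fix $T_1\in\mathcal B$. By that lemma and convexity, each $T\in\mathcal B$ has points $w_T^+,w_T^-\in Q$ with
$$v(w_T^\pm)=\bar v\pm\big(v(u_T)-v(u_{T_1})\big).$$

Choose a box containing all the vectors $v(w_T^+)$, and define
$$Q'=\{(u,u')\in Q\times Q:\ v(u)+v(u')=2\bar v,\ \ v(u)\text{ lies in the box}\}.$$
This polyhedron has $2^{O(n^{1/4})}$ inequalities and contains every pair $(w_T^+,w_T^-)$. If $(u,u')\in Q'$ and $z(u)$ is integral, then so is $z(u')$. In that case both $X(u)$ and $2\bar X-X(u)$ are positive semidefinite, so
$$|x^\top(X(u)-\bar X)x|\le x^\top\bar Xx\qquad\text{for all }x.\tag{8}$$

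Next we remove the integrality constraints. Apply Lemma 3 to the polytope $\{z(u):(u,u')\in Q'\}$. One of the resulting subspaces $\mathcal A$ contains the integer vector $z(w_T^+)$ for $N$ indices $T\in\mathcal B$, where
$$\ln N\ge qn/16-C(k\ln\ln n+n^2).\tag{9}$$
Let $Q''$ be the part of $Q'$ where $z(u)\in\mathcal A$.

Fix $x$, and let $\psi(u,u')=x^\top(X(u)-\bar X)x$. The supremum $\rho$ of $|\psi|$ on $Q''$ is finite because of the box. For each $p\in Q''$, Lemma 3 gives $p'\in Q''$ such that (8) applies to $(3p+p')/4$. Hence
$$3|\psi(p)|\le4x^\top\bar Xx+\rho.$$
Taking the supremum gives $\rho\le2x^\top\bar Xx$. Since $x$ was arbitrary, $X(u)+\bar X\succeq0$ throughout $Q''$.

The affine map $(u,u')\mapsto(X(u)+\bar X)/2$ therefore sends all of $Q''$ into $\mathcal E$. It sends the $N$ selected pairs to the matrices $\bar X+(X(u_T)-X(u_{T_1}))/2$, which are $\delta/2$-separated. Combining (7) and (9),
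$$qn/32\le C(k\ln\ln n+n^2).$$
Since $n^2\le Ck$, part (c) follows. ∎

### A.7 Proof of Theorem 2

**A canonical decomposition.** We use the standard pulling construction, with the vertices of $\Xi$ ordered lexicographically. Given $\xi\in\Xi$, put $\xi_0=\xi$. Let $\Phi_i$ be the smallest face containing $\xi_i$, and let $v_i$ be its first vertex. Stop if $\xi_i=v_i$. Otherwise, let $\xi_{i+1}$ be the last point of $\Xi$ on the ray from $v_i$ through $\xi_i$.

The face $\Phi_{i+1}$ lies in $\Phi_i$. It does not contain $v_i$, since the ray could otherwise be extended. So the process stops at an index $e\le D$. We have $\xi\in\operatorname{co}\{v_0,\dots,v_e\}$, and $v_i,\dots,v_e\in\Phi_i$ for each $i$.

Put $s=\sum_iv_i\in\{0,\dots,D+1\}^D$. We claim that $(v_0,\dots,v_e)$ is the lexicographically first list of pure plans with sum $s$. Every such list has length $s[\varnothing,\varnothing]=e+1$. Suppose that one begins with $v_0,\dots,v_{i-1}$. Its remaining entries have the same average as $v_i,\dots,v_e$, and this average lies in the face $\Phi_i$. All those entries therefore lie in $\Phi_i$, so none precedes $v_i$. This proves the claim.

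**A decoding circuit.** Deciding whether a bit string extends to a list of pure plans with sum $s$ is in $\mathsf{NP}$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, prefix search gives a polynomial-size circuit that outputs the first such list. Let the circuit pad the list to length $D+1$ by repetition, and output copies of a fixed pure plan on invalid inputs. It has $D\lceil\log_2(D+2)\rceil$ input bits.

**The formulation.** Make the input bits the only integer variables. Represent a NOT gate by $g=1-a$, and an AND gate by
$$g\ge0,\qquad g\le a,\qquad g\le b,\qquad g\ge a+b-1.$$
Binary inputs force every gate to take its correct value. So the outputs are pure plans $v_0,\dots,v_D$.

Add weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$. The same four inequalities force $g=ab$ whenever $a\in\{0,1\}$ and $b\in[0,1]$. They therefore express each product $\lambda_iv_i$ exactly, coordinate by coordinate. Set $\xi=\sum_i\lambda_iv_i$. Every feasible point gives a member of $\Xi$, and the canonical decomposition shows that every member of $\Xi$ occurs. ∎
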